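# Student-Teacher Learning with Noisy Inputs: Short Proofs by Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-based student-teacher learning trains a network on noisy inputs to imitate the hidden features that a teacher computes on clean inputs. Hong, Mao, Lin and Chan gave three theorems about this method for linear networks. Two say that the teacher has almost no effect on a fully trained student. The third says that a teacher with sparse features lets an $\ell_1$-regularized student learn from few samples. We give short proofs, based on three observations: (1) one explicit network minimizes both terms of the student-teacher loss; (2) projecting a LASSO fit onto the true support lowers the objective; (3) input noise creates a bias that incoherence alone does not control. The proofs need no balanced initialization, and reduce the sample requirement from order $g^2\log d$ to order $g\log d$ for $g$-sparse features in dimension $d$. Two of the original statements need a qualification, and we show by example that both qualifications are necessary.

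## 1. Introduction

### 1.1 What does a clean teacher give a noisy student?

Suppose a teacher network has been fitted to clean data. A student with the same architecture receives noisy copies of the inputs, and is penalized when its hidden features differ from the teacher's. Hong, Mao, Lin and Chan [1] studied when this penalty helps. Their Theorems 1 and 2 say that a linear student trained to convergence ends up essentially where it would have without a teacher. Their Theorem 3 bounds the test error of a LASSO student whose teacher presents the target in small pieces.

The supplement of [1] refers to Theorem 1 as the main theorem, while Theorem 3 has the longest proof, so we treat all three. Our question is: *how little is needed to prove them?* The answer has three parts.

> - **Project the teacher.** One test network replaces the classification of global minimizers.
> - **Project the student.** One comparison and one noise estimate give the LASSO bound.
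> - **Watch for ties and bias.** These mark the limits of the original statements.

### 1.2 Related works

We know of no proofs of these theorems other than those in [1]. There, Theorems 1 and 2 are treated separately, through descriptions of the solution sets, the Eckart–Young theorem, singular value decompositions of balanced layers, and rank calculations. Theorem 3 uses the primal-dual witness lemmas of [2], a separate error analysis, and five probability lemmas, including covariance estimation in operator norm. We keep two observations from [1]: part of the first layer never moves, and the LASSO problem splits into groups.

Three other works are closest to our arguments. The first is Min, Tarmoun, Vidal and Mallada [3]. They restrict the conservation law of linear networks [4, 5] to the span of the data, and derive lower bounds on the layers from quadratic inequalities. We use the same device for an upper bound. The second is Tropp [6, Lemma 6], whose criterion for support containment is essentially the one in our Lemma 2. We prove the criterion directly. The third is Sørensen, Frigessi and Thoresen [7], who show that measurement error adds a bias term to the LASSO's selection conditions. That bias drives our counterexample. For related results on other forms of distillation, see [8, 9].

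### 1.3 Scope and limitations

We address the three theorems of [1], with the same numbering, and not the experiments.

- **Theorem 1** is proved without assuming that the initialization is balanced or that $\delta$ is small. We state one hypothesis that [1] uses tacitly: the best low-rank approximation of the labels is unique. Without it the theorem is false.
- **Theorem 2** is proved for every depth, without its rank hypothesis.
- **Theorem 3** is proved under the hypotheses in the supplement of [1], with fewer samples but with an explicit bias term. The claimed order follows if the hidden constant may depend on the group size or on the noise level. For Gaussian inputs it follows with an absolute constant. We do not obtain a constant uniform in both parameters for all fixed designs, because none exists.

The only non-elementary results we quote are the Gaussian and chi-square tail bounds.

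## 2. Background

There are $N$ samples in dimension $d$. The columns of $X$, $A=X+Z$ and $Y$ are the clean inputs, the noisy inputs and the targets. We write $A^+$ for the pseudoinverse, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

A linear network is a tuple $(W_1,\dots,W_L)$, and $W_{h:1}=W_h\cdots W_1$. The teacher $(\widetilde W_1,\dots,\widetilde W_L)$ has the same layer sizes as the student. For a fixed layer $h$ and $\lambda>0$, the two training losses are

$$
\mathcal L_{\rm base}=\|W_{L:1}A-Y\|_F^2,\qquad
\mathcal L_{\rm st}=\mathcal L_{\rm base}+\lambda\|W_{h:1}A-\widetilde W_{h:1}X\|_F^2 .
$$

## 3. Message I: Project the teacher

The feature term looks like a regularizer. Does it ever compete with the base loss? In the two settings of [1], it does not.

> **Message I.** The network
> $$V=(\widetilde W_1XA^+,\ \widetilde W_2,\ \dots,\ \widetilde W_L)\tag{1}$$
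> minimizes both terms of $\mathcal L_{\rm st}$ at once.

**Theorem 1.** *Let $L=2$, with hidden width $m$, and let $N<d$. Let the clean inputs and the noise vectors be independent and have densities. Run gradient flow on each of the two losses, and assume:*

1. *every initial weight matrix has Frobenius norm at most $\delta$;*
2. *the teacher minimizes the clean loss $\|W_2W_1X-Y\|_F^2$;*
3. *both flows converge to global minimizers, and $\|W_2^{\rm st}(t)\|_F\le M$ for all $t$;*
4. *$Y$ has a unique best Frobenius approximation $\widehat Y$ of rank at most $m$.*

*Then, almost surely,*

$$
\lim_{t\to\infty}\|W_{2:1}^{\rm base}(t)-W_{2:1}^{\rm st}(t)\|_F\le\Big(M+\sqrt{\|\widehat YA^+\|+\delta^2}\Big)\,\delta .
$$

The proof is in Section A.1.

**Interpreting the theorem.** For $\delta\le1$ this is the bound $C\delta$ of [1], whose constant also depends on $M$ and the data. Assumptions 1–3 are among those listed in the supplement of [1]. Assumption 4 enters there when the Eckart–Young approximation is treated as the only optimal fit. It holds automatically if $\operatorname{rank}Y\le m$. This covers scalar outputs, wide networks, and every case in which zero training loss is attainable.

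With more samples, the conclusion is exact.

**Theorem 2.** *Let $L\ge2$. If $A$ has rank $d$ and $\widetilde W_{L:1}X=Y$, then all global minimizers of the two losses satisfy*

$$W_{L:1}^{\rm base}=W_{L:1}^{\rm st}=YA^T(AA^T)^{-1}.$$

The proof is in Section A.2.

## 4. Message II: Project the student

We now turn to sparse features. Why should the student put no weight outside the support of the feature it imitates?

> **Message II.** Moving that weight onto the support, by orthogonal projection, saves more in penalty than it costs in fit.

### 4.1 Theoretical setting

As in [1], the samples in the LASSO problem are the *rows* of $X$, $Z$ and $A=X+Z$. The subscripts in $A_j$ and $A_S$ select columns. The matrix $X\in\mathbb R^{N\times d}$ is fixed, $d\ge2$, and the entries of $Z$ are independent $\mathcal N(0,\sigma^2)$ with $0<\sigma<1$.

The target $\beta\in\mathbb R^d$ has $s$ nonzero entries. Its support is split into groups $S_1,\dots,S_{s/g}$ of size $g$. Let $b^i$ equal $\beta$ on $S_i$ and zero elsewhere. The teacher's $i$-th pooled feature is $x^Tb^i$. The student's is $(x+\epsilon)^Tw^i$, where $w^i$ is the sum of the weights of its $i$-th group of neurons. Training solves

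$$
w^i\in\arg\min_w\ \tfrac1N\|Aw-Xb^i\|^2+\lambda_i\|w\|_1, \tag{2}
$$

and the student predicts with $\widehat w=\sum_iw^i$.

For a test input with $\mathbb E[xx^T]=I$ and independent noise $\epsilon\sim\mathcal N(0,\sigma^2I)$, the test error and its minimum are

$$
R(w)=\mathbb E\big(w^T(x+\epsilon)-\beta^Tx\big)^2=\|w-\beta\|^2+\sigma^2\|w\|^2,
\qquad R_*=\frac{\sigma^2\|\beta\|^2}{1+\sigma^2}.
$$

Let $\Lambda$ be the smallest eigenvalue among the matrices $A_{S_i}^TA_{S_i}/N$. Fix $\gamma\in(0,1)$ and $\mu\in(0,1]$. Let $H$ be the event that $\Lambda>0$ and that, for each group $S$ and each $j\notin S$, the vector $c_j=(A_S^TA_S)^{-1}A_S^TA_j$ satisfies

$$
\|c_j\|_1\le1-\gamma,\qquad \|c_j\|\le\mu. \tag{3}
$$

The first inequality is mutual incoherence, and it implies the second when $\mu=1$. So for $\mu=1$, $H$ is exactly the event assumed in [1] to have high probability.

### 4.2 The error bound

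**Theorem 3.** *Suppose $\|X_j\|^2\le KN$ for all $j$, where $K\ge1$, and $N\ge96Kg\log d$. Put*

$$
\lambda_i=\frac{2\sigma\|b^i\|}{\gamma}\Big(\sigma\mu+\frac2{\sqrt g}\Big),
\qquad
\kappa=\frac{4+\sigma\mu\sqrt g}{\gamma\Lambda}.
$$

*With probability at least $\mathbb P(H)-6/d$, the event $H$ holds, each $w^i$ is unique and supported in $S_i$, and*

$$R(\widehat w)\le(4+6\kappa^2)\,R_* .$$

For Gaussian inputs, the example given in [1], all the design conditions can be verified.

**Corollary 4.** *Let $X$ have independent standard Gaussian entries, independent of $Z$, and let $N\ge384g^2\log d$. Choose $\lambda_i$ as above, with $\gamma=2/3$ and $\mu=1/(3\sqrt g)$. Then $R(\widehat w)\le500R_*$ with probability at least $1-14/d$.*

Both proofs are in Section B.1.

**Interpreting the theorem.** The supplement of [1] claims $R(\widehat w)=O(R_*/(\gamma^2\Lambda^2))$ for $K=O(1)$. For any fixed $j\in S_1$, the tail bound (6) below gives $\Lambda\le\|A_j\|^2/N\le2K+3$ with probability at least $1-4d^{-3}$. Our bound therefore reads

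$$
R(\widehat w)=O\Big(\frac{1+\sigma^2\mu^2g}{\gamma^2\Lambda^2}\,R_*\Big).
$$

This is the claimed order whenever $\sigma^2\mu^2g$ is bounded, in particular whenever $g$ is bounded. If $\sigma$ is bounded away from zero, the claim holds for a trivial reason: large penalties give $\widehat w=0$ with high probability, and $R(0)\le2R_*/\sigma^2$. Only the regime $\sigma\to0$, $\sigma^2g\to\infty$ remains.

## 5. Message III: Ties and bias cannot be ignored

Could a longer proof remove Assumption 4 from Theorem 1, or the bias term from Theorem 3?

> **Message III.** Both qualifications are necessary.

**Proposition 5.** *Without Assumption 4, the two limits in Theorem 1 can stay a fixed distance apart as $\delta\to0$, even with balanced initializations and fixed $M$.*

**Proposition 6.** *Let $0<\sigma<1$ and $2\le g\le1+\sigma^{-4}$. There are a target with $s=g$ and fixed designs with $K=1$ such that the following holds with probability tending to one as $N\to\infty$. The event $H$ holds with $\gamma=1/2$, $\mu=1$ and $\Lambda\ge1$, yet for every penalty $\lambda_1\ge0$, every solution of (2) satisfies*

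$$R(\widehat w)\ge\frac{\sigma^2(g-1)}{125}\,R_* .$$

The examples are in Section C. They are not used in the proofs of Theorems 1–3.

**Interpreting Proposition 6.** The term $\sigma^2g$ has the correct order in this range, and taking $g\approx\sigma^{-4}$ makes $R(\widehat w)/R_*$ unbounded. The support lemma of [1] misses this term because it treats $X_j^T(I-\Pi)Zb^i$ as centered, where $\Pi$ projects onto the columns of $A_{S_i}$. Since $\Pi$ depends on $Z$, this variable need not be centered.

## 6. Conclusion

The theory in [1] follows from two comparisons. Projecting the teacher shows that the feature loss costs the student nothing in training error, which gives Theorems 1 and 2. Projecting the student confines each LASSO solution to its group, where the optimality condition gives Theorem 3. The second comparison also exposes the bias caused by input noise, which is harmless for Gaussian inputs but not for every incoherent design.

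---

# Supplementary Materials

## A. Proofs for Section 3

### A.1 Proof of Theorem 1

Almost surely, $X$ and $A$ each have independent columns. Let $P=AA^+$ be the orthogonal projection onto the span of the noisy inputs.

**Step 1: the limits agree on the data.** By Lemma 1 below, both limits minimize $\mathcal L_{\rm base}$. Since $A^+A=I$, the output $W_2W_1A$ ranges over all matrices of rank at most $m$. So both limits output $\widehat Y$, and both satisfy $W_2W_1P=\widehat YA^+$.

**Step 2: the rest of the first layer never moves.** Both losses depend on $W_1$ only through $W_1A$. Hence $\dot W_1$ has the form $(\cdots)A^T$, and $W_1(I-P)$ is constant. Each limit therefore satisfies

$$
\|W_2W_1-\widehat YA^+\|_F=\|W_2W_1(0)(I-P)\|_F\le\delta\|W_2\|. \tag{4}
$$

**Step 3: the second layer is bounded.** For the student-teacher flow, $\|W_2\|\le M$ by assumption. For the base flow, put $E=W_2W_1A-Y$, so that

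$$\dot W_1=-2W_2^TEA^T,\qquad \dot W_2=-2EA^TW_1^T.$$

Then $W_2^T\dot W_2=\dot W_1PW_1^T$. Adding the transpose shows that $W_2^TW_2-W_1PW_1^T$ is constant, and at time zero it is $\preceq\delta^2I$. Multiply by $W_2$ on the left and $W_2^T$ on the right. In the limit,

$$
(W_2W_2^T)^2\preceq(\widehat YA^+)(\widehat YA^+)^T+\delta^2W_2W_2^T .
$$

Thus $\|W_2\|^4\le\|\widehat YA^+\|^2+\delta^2\|W_2\|^2$, which forces $\|W_2\|^2\le\|\widehat YA^+\|+\delta^2$. Adding (4) for the two flows proves the theorem. ∎

### A.2 Proof of Theorem 2

Since $A$ has rank $d$, the unique minimizer of $\|BA-Y\|_F^2$ over all matrices $B$ is $YA^+=YA^T(AA^T)^{-1}$. The network (1) has this product, so every minimizer of $\mathcal L_{\rm base}$ has it too. By Lemma 1, so does every minimizer of $\mathcal L_{\rm st}$. ∎

### A.3 Main lemma

**Lemma 1.** *Suppose that either (a) $\widetilde W_{L:1}X=Y$, or (b) $X$ and $A$ each have independent columns and the teacher minimizes the clean loss. Then every global minimizer of $\mathcal L_{\rm st}$ minimizes $\mathcal L_{\rm base}$.*

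*Proof.* If one point minimizes both terms of a sum, then every minimizer of the sum minimizes both terms. We show that the network $V$ in (1) is such a point.

For any network and any layer $k$, the rows of $W_{k:1}A$ lie in the row space of $A$. The rows of $V_{k:1}A=\widetilde W_{k:1}XA^+A$ are the orthogonal projections of the rows of $\widetilde W_{k:1}X$ onto that space. So $V$ minimizes $\|W_{k:1}A-\widetilde W_{k:1}X\|_F$. Taking $k=h$ handles the feature term, and in case (a), taking $k=L$ handles the base term.

In case (b), $X^+X=A^+A=I$. Any output $W_{L:1}A$ is also the output on $X$ of the network $(W_1AX^+,W_2,\dots,W_L)$. Optimality of the teacher gives

$$\|W_{L:1}A-Y\|_F\ge\|\widetilde W_{L:1}X-Y\|_F=\|V_{L:1}A-Y\|_F. \qquad ∎$$

## B. Proofs for Section 4

### B.1 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* By Lemma 3 below, with probability at least $1-6/d$, every $b=b^i$ satisfies

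$$
\big\|\tfrac1NA^TZb-\sigma^2b\big\|_\infty\le\frac{\sigma\|b\|}{\sqrt g}. \tag{5}
$$

If $H$ also holds, Lemma 2 shows that each $w^i$ is unique, supported in $S_i$, and within $\kappa\sigma\|b^i\|$ of $b^i$. The groups are disjoint, so $\|\widehat w-\beta\|\le\kappa\sigma\|\beta\|$. Since $\sigma<1$,

$$
R(\widehat w)\le\big(\kappa^2+(1+\kappa)^2\big)\sigma^2\|\beta\|^2\le(4+6\kappa^2)R_* .\qquad ∎
$$

*Proof of Corollary 4.* Apply (6) below with $t=1/2$ and with $t=1/(4g)$, and take union bounds. With probability at least $1-8/d$, all $\|X_j\|^2\le2N$, and $A^TA/((1+\sigma^2)N)$ is entrywise within $1/(4g)$ of $I$. The $g\times g$ principal blocks of this matrix then have eigenvalues at least $3/4$. Hence

$$\Lambda\ge\frac34,\qquad \|c_j\|\le\frac43\cdot\frac{\sqrt g}{4g}=\frac1{3\sqrt g},\qquad\|c_j\|_1\le\frac13 .$$

So $H$ holds and $\kappa<9$. Apply Theorem 3 conditionally on $X$, with $K=2$. ∎

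### B.2 Main lemma

**Lemma 2.** *Fix a group and drop the index $i$. If $H$ and (5) hold, then (2) has a unique solution $w$. It is supported in $S$, and $\|w-b\|\le\kappa\sigma\|b\|$.*

*Proof.* Let $F$ be the objective in (2). It is coercive, so it has a minimizer. Let $\Pi$ be the orthogonal projection onto the columns of $A_S$, so that $\Pi A_j=A_Sc_j$. Put $q=A^TZb/N$.

We have $Xb=Ab-Zb$ and $(I-\Pi)Ab=0$. So for $j\notin S$, (3) and (5) give

$$
\tfrac1N\big|A_j^T(I-\Pi)Xb\big|=|q_j-c_j^Tq_S|
\le\sigma^2\mu\|b\|+(2-\gamma)\frac{\sigma\|b\|}{\sqrt g}<\frac{\gamma\lambda}2 .
$$

Given any $w$, define $w'$ to be zero outside $S$, with

$$w'_S=w_S+\sum_{j\notin S}w_jc_j .$$

Then $Aw'=\Pi Aw$, and $\|w'\|_1\le\|w\|_1-\gamma\sum_{j\notin S}|w_j|$ by (3). The discarded part of the fit is $u=(I-\Pi)Aw=\sum_{j\notin S}w_j(I-\Pi)A_j$. It is orthogonal to $Aw'$, so

$$\|Aw-Xb\|^2-\|Aw'-Xb\|^2=\|u\|^2-2u^TXb .$$

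Consequently

$$
F(w)-F(w')\ge\sum_{j\notin S}|w_j|\Big(\gamma\lambda-\tfrac2N\big|A_j^T(I-\Pi)Xb\big|\Big).
$$

Every bracket is positive, so every minimizer is supported in $S$. On such vectors $F$ is strictly convex, which gives uniqueness.

The optimality condition on $S$ is

$$\tfrac1NA_S^TA_S(w-b)_S=-q_S-\tfrac\lambda2z,\qquad\|z\|_\infty\le1 .$$

By (5), $\|q_S\|\le2\sigma\|b\|$. Therefore

$$\Lambda\|w-b\|\le2\sigma\|b\|+\frac{\lambda\sqrt g}2\le\frac{4+\sigma\mu\sqrt g}{\gamma}\,\sigma\|b\|.\qquad ∎$$

### B.3 Probability lemma

We use two standard bounds [10, Chapter 2]. A centered Gaussian variable of variance at most $v$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2v)}$. For $0<t<1$, $\mathbb P(|\chi_N^2/N-1|>t)\le2e^{-Nt^2/8}$.

Let $(U_n,V_n)_{n\le N}$ be independent copies of a centered Gaussian pair with unit variances and correlation $\rho\in[-1,1]$. By polarization, $U^TV=\frac{1+\rho}2Q_1-\frac{1-\rho}2Q_2$, where $Q_1$ and $Q_2$ are $\chi^2_N$ variables. Hence

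$$
\mathbb P\big(|U^TV/N-\rho|>t\big)\le4e^{-Nt^2/8},\qquad0<t<1. \tag{6}
$$

**Lemma 3.** *Under the hypotheses of Theorem 3, (5) holds for all groups with probability at least $1-6/d$.*

*Proof.* Fix $b=b^i$ and a coordinate $j$. Put $U=Z_j/\sigma$ and $V=Zb/(\sigma\|b\|)$, so that $\rho=b_j/\|b\|$. The $j$-th coordinate of the vector in (5) is

$$
\sigma\|b\|\Big(\frac{X_j^TV}N+\sigma\Big(\frac{U^TV}N-\rho\Big)\Big).
$$

The first summand is centered Gaussian with variance at most $K/N$, and (6) applies to the second. Both are at most $1/(2\sqrt g)$ in absolute value, except with probability at most

$$2e^{-N/(8Kg)}+4e^{-N/(32g)}\le6d^{-3}.$$

There are at most $d^2$ pairs $(i,j)$. ∎

## C. Examples for Section 5

### C.1 Proof of Proposition 5

Use the convention of Section 2, with $N=2<d$, $m=h=1$ and $Y=I_2$. With two classes and one-hot labels, this $Y$ occurs with positive probability. Let $u_1,u_2$ be orthonormal eigenvectors of $A^TA$, with eigenvalues $\nu_1,\nu_2>0$. The teacher $\widetilde W_2=u_1$, $\widetilde W_1=u_1^TX^+$ minimizes the clean loss.

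Consider the plane of networks $W_2=au_k$, $W_1=c\,u_k^TA^+$. It is invariant under the student-teacher flow for $k=1$, and under the base flow ($\lambda=0$) for $k=2$. The equations are

$$\dot a=2c(1-ac),\qquad\dot c=2\nu_k\big(a(1-ac)+\lambda(1-c)\big).$$

Start the base flow at the balanced point $a=\delta$, $c=\sqrt{\nu_2}\,\delta$. The relation $c=\sqrt{\nu_2}\,a$ persists, and $ac\to1$. The limiting output is $u_2u_2^T$.

Start the student-teacher flow at zero, so that it does not depend on $\delta$. It stays in the quadrant $a,c\ge0$, and $c$ is bounded because the loss decreases. While $a\ge1$, the quantity $\nu_1a^2-\min(c,1)^2$ does not increase. Indeed, $\dot a\le0$ when $c\ge1$, and the derivative is $-4\nu_1\lambda c(1-c)$ when $c<1$. The flow is thus bounded, and converges to $(1,1)$, the only critical point in the quadrant. The limiting output is $u_1u_1^T$.

Both limits are global minimizers, and their outputs differ by a nonzero matrix independent of $\delta$. ∎

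### C.2 Proof of Proposition 6

Use the convention of Section 4, with $d=g+1$. Let $X_1,\dots,X_g$ be orthogonal with squared norm $N$, and set

$$X_d=\tfrac12X_1,\qquad\beta=\big(1,\tfrac{\sigma^2}2,\dots,\tfrac{\sigma^2}2,0\big).$$

The matrix $\Sigma=X^TX/N$ does not depend on $N$. In probability, $A^TA/N\to\Sigma+\sigma^2I$ and $A^TX/N\to\Sigma$. Thus $\Lambda\to1+\sigma^2$ and $\|c_d\|_1\to1/(2+2\sigma^2)<1/2$, which verifies the design conditions.

Let $w$ solve (2) with penalty $2\tau\ge0$, and suppose $\|w-\beta\|\le1/10$. The optimality condition is

$$\Sigma(\beta-w)-\sigma^2w=\tau z+e,\qquad z\in\partial\|w\|_1,$$

where $e$ collects the errors in the two matrix limits. With probability tending to one, $\|e\|_\infty\le0.04\sigma^2$ simultaneously for all such $w$ and all $\tau$.

Row $1$ of $\Sigma$ is twice row $d$, and $z_1=1$. Subtracting equation $1$ from twice equation $d$ gives

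$$0.7\sigma^2\le\sigma^2(w_1-2w_d)=\tau(2z_d-1)+2e_d-e_1\le\tau+0.12\sigma^2 ,$$

so $\tau\ge0.58\sigma^2$. For $2\le j\le g$, equation $j$ reads

$$\tfrac{\sigma^2}2-(1+\sigma^2)w_j=\tau z_j+e_j .$$

If $w_j\ne0$, multiplying by $z_j=\operatorname{sign}w_j$ gives $\tau\le0.54\sigma^2$, a contradiction. Hence $w_2=\dots=w_g=0$.

Every solution therefore satisfies

$$R(w)\ge\|w-\beta\|^2\ge\min\Big\{\frac1{100},\frac{(g-1)\sigma^4}4\Big\}\ge\frac{(g-1)\sigma^4}{100},$$

since $(g-1)\sigma^4\le1$. Finally, $R_*\le\sigma^2\|\beta\|^2\le\frac54\sigma^2$, which gives the stated ratio. ∎
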